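# Unconditionally secure ciphers with a short key and learning of a source with unknown statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sources with unknown statistics admit an entropically secure cipher with a short key. Ryabko showed that a good universal code gives a short key. We prove a converse for families of memoryless sources over an arbitrary alphabet, under a regularity condition that holds whenever likelihood ratios are bounded. For such a family, a short key gives both a good universal code and a fast estimator of the source.

Let $R_n$ be the largest value, over $m\le n$, of $m$ times the minimax squared Hellinger risk of estimating the source from $m$ letters. For leakage $\epsilon\le10^{-4}$, the key length needed for messages of up to $n$ letters lies between $c\sqrt{R_n}-C$ and $C(R_n+1)\ln(1/\epsilon)$. In particular, a bounded key suffices if and only if the source can be learned at rate $1/n$.

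Neither bound can be improved in order of magnitude. We give a regular family that cannot be learned and has linear redundancy, yet whose optimal key length is $\Theta(\sqrt n)$. We also show that the converse fails without regularity. Running time and ciphertext length are not restricted.

**Keywords:** *cryptography, unconditionally secure cipher, entropic security, key length, universal code, minimax estimation.*

## 1 Introduction

Alice sends a message to Bob using a shared secret key, and Eve, whose computing power is unlimited, reads the ciphertext. Shannon [1] proved that perfect secrecy requires a key at least as long as the entropy of the message. Russell and Wang [2] and Dodis and Smith [3] avoided this bound by asking instead that the ciphertext raise Eve's chance of guessing any function of the message by at most $\epsilon$. This property is called entropic security.

Ryabko [4] used compression and randomisation to obtain it for any known source with a key of $2\log(1/\epsilon)+O(1)$ bits. In [5] he treated a source known only to belong to a family $P$. There the key is longer by the logarithm of the Shtarkov sum of $P$, which is the worst-case regret of the best universal code.

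Thus a family that can be compressed can be encrypted with a short key. It is natural to ask whether compression is necessary, and which families admit short keys at all. The lower bounds known to us concern the class of all sources of a given min-entropy [3], or the stronger notion of maximal correlation secrecy [6]. They do not answer these questions.

In this paper we answer them, up to polynomial equivalence, for *regular* families of memoryless sources. Regularity means that the $\chi^2$-divergence between members is at most a constant times their squared Hellinger distance. For leakage at most $10^{-4}$ we prove the following.

- **Encryption implies learning and compression.** If $k$ key bits suffice for all messages of up to $n$ letters, then the source can be estimated from $n$ letters with squared Hellinger error $O((k+1)^2/n)$. The family also has a universal code with redundancy $O((k+1)^2\log(n+1))$. Conversely, fast learning gives a short key (Theorem 4).
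- **The square is necessary.** A key of length $o(\sqrt n)$ forces a regular family to be learnable. But there is a regular family that cannot be learned, has redundancy of order $n$, and needs only $\Theta(\sqrt n)$ key bits for fixed leakage (Theorem 5).
- **Some regularity is necessary.** Let the letters be uniform on an unknown hyperplane of $\mathbb F_2^\ell$, with $\ell\ge2n$. The redundancy is at least $n-1$ bits, yet $4\log(1/\epsilon)+18$ key bits suffice (Theorem 7).

The main new tool is a lower bound that holds for every cipher (Theorem 3). Its proof pads a message with fake letters, a device taken from the work of Axelrod et al. on sample amplification [7, 8]. The relation between local entropy and estimation is due to Le Cam [9] and Birgé [10]; see also Yang and Barron [11]. We prove the form that we need.

Our ciphers publish part of the information about the message and hide the rest among decoys. Related ideas appear in list-source codes [12], honey encryption [13] and the approximation of output statistics [14].

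## 2 Definitions and preliminaries

### 2.1 Basic concepts

The alphabet $A$ is a standard Borel space and all maps are measurable. No constant below depends on $A$, so the reader may think of a large finite set. A family $P$ of distributions on $A$ is given. The message $M=X_1\dots X_n$ has law $p^n$ for some $p\in P$. We use the same symbol for a distribution and its density. Throughout, $\log=\log_2$ and
$$0<\epsilon\le10^{-4},\qquad L=\ln(1/\epsilon).$$

A cipher with a $k$-bit key turns $M$, an independent uniform key $K\in\{0,1\}^k$ and Alice's private coins into a ciphertext $Y$. There is a map $\mathrm{Dec}$ with $\mathrm{Dec}(Y,K)=M$. The cipher may depend on $P$, but not on $p$. As in [5], Eve knows $p$.

**Definition 1** [3, 5]. A cipher is *$\epsilon$-entropically secure* for $P$ if, for every $p\in P$ and every adversary $\mathcal A$, there is an adversary $\hat{\mathcal A}$ who does not see $Y$ such that for all $f:A^n\to\{0,1\}^*$
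$$\big|\Pr\{\mathcal A(Y)=f(M)\}-\Pr\{\hat{\mathcal A}()=f(M)\}\big|\le\epsilon .$$

Let $k_n(\epsilon)$ be the least key length of such a cipher, and put
$$\kappa_n(\epsilon)=\max_{m\le n}k_m(\epsilon).$$
Definition 1 does not require the cipher to hide which $p$ was used. The indistinguishability property of [5] does require this, and we do not claim it for our ciphers.

### 2.2 Leakage and covariance

For random variables $U,V$ let
$$\alpha(U,V)=\sup_{E,F}\big|\Pr\{U\in E,V\in F\}-\Pr\{U\in E\}\Pr\{V\in F\}\big|.$$
Integrating over level sets gives $|\mathrm{Cov}(f(U),g(V))|\le\alpha(U,V)$ for all $f,g$ with values in $[0,1]$.

We say that $U$ and $V$ have *maximal correlation* at most $\eta$ if $\mathrm{Var}\,\mathbb E[f(U)\mid V]\le\eta^2\,\mathrm{Var}f(U)$ for all square-integrable $f$. By the Cauchy–Schwarz inequality, this implies $\alpha(U,V)\le\eta$.

The next lemma is a form of the reduction from functions to predicates in [3].

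**Lemma 1.** *If a cipher is $\epsilon$-entropically secure, then $\alpha(M,Y)\le\epsilon$ for every $p\in P$. If $\alpha(M,Y)\le\epsilon/4$ for every $p\in P$, then the cipher is $\epsilon$-entropically secure.*

*Proof.* Take $\mathcal A=1_F$. The two constant predicates show that $\hat{\mathcal A}$ outputs each of $0$ and $1$ with the same probability as $\mathcal A$, up to $\epsilon$. The predicate $f=1_E$ then gives $2|\mathrm{Cov}(1_E(M),1_F(Y))|\le2\epsilon$.

Conversely, let $\hat{\mathcal A}$ run $\mathcal A$ on an independent copy of $Y$. Assign independent random signs $\sigma(v)$ to the words $v\in\{0,1\}^*$. The difference in Definition 1 equals $\mathbb E_\sigma\,\mathrm{Cov}(\sigma(\mathcal A(Y)),\sigma(f(M)))$, which is at most $4\alpha(M,Y)$ in absolute value. ∎

Write $SD$ for statistical distance. For maximal correlation, an estimate like the following appears in [6].

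**Lemma 2.** *Suppose $\alpha(M,Y)\le\epsilon$. Let $Y'$ be the ciphertext of a message whose law has density $\varphi$ with respect to the law of $M$. Then*
$$SD(Y',Y)\le\sqrt{\epsilon\,\mathbb E\varphi(M)^2}.$$

*Proof.* We have $\Pr\{Y'\in F\}-\Pr\{Y\in F\}=\mathrm{Cov}(\varphi(M),1_F(Y))$. Write $\varphi=\min(\varphi,\tau)+(\varphi-\tau)_+$. The first part contributes at most $\tau\epsilon$. The second contributes at most $\mathbb E(\varphi-\tau)_+\le\mathbb E\varphi^2/(4\tau)$. Minimise over $\tau>0$. ∎

### 2.3 Universal coding

The Shtarkov sum of a family $\mathcal F$ of distributions on a finite set is $\mathrm{Sh}(\mathcal F)=\sum_x\sup_{\mu\in\mathcal F}\mu(x)$.

**Theorem 1** [5]. *Every such family has an $\epsilon$-entropically secure cipher with key length $\log\mathrm{Sh}(\mathcal F)+2\log(1/\epsilon)+O(1)$.*

The minimax redundancy of $P$, in bits, is
$$\rho_n=\inf_q\sup_{p\in P}\mathrm{KL}(p^n\|q),$$
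where $q$ ranges over distributions on $A^n$. For finite $A$ it is at most $\log\mathrm{Sh}(\{p^n:p\in P\})$. If the source $p_S$ is drawn at random from a finite subset of $P$, then $\rho_n\ge I(S;M)$.

### 2.4 Learning and local entropy

Let $H(p,q)^2=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)=\int p^2/q-1$. Then $H\le\sqrt2$ and $\int\sqrt{pq}=1-H^2/2$. In natural units, $H^2\le\mathrm{KL}\le\chi^2$. Since $1+\chi^2$ is multiplicative over products, the Cauchy–Schwarz inequality gives, for every event $E$,
$$p^m(E)\le\Big(q^m(E)\,e^{m\chi^2(p\|q)}\Big)^{1/2}.\tag{1}$$

An *estimator* is a possibly randomised map $\hat p$ from $A^m$ to distributions on $A$. Put
$$r_m=\inf_{\hat p}\sup_{p\in P}\mathbb E\,H(\hat p,p)^2,\qquad R_n=\max_{1\le m\le n}m\,r_m .$$
The family is *learnable* if $r_m\to0$.

**Definition 2.** Let $B\ge1$. The family $P$ is *$B$-regular* if $\chi^2(p\|q)\le B\,H(p,q)^2$ for all $p,q\in P$.

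Conditions of this kind are standard in minimax theory [11]. If all ratios $p/q$ are at most $\lambda$, then $P$ is $(1+\sqrt\lambda)^2$-regular. Examples are arbitrary classes of densities lying between two positive constants, and labelled data with a known input distribution and label probabilities bounded away from zero.

The local entropy of $P$ at scale $h>0$ is
$$D(h)=\ln\sup\{|Q|:\ Q\subset P\text{ finite},\ h<H(p,q)\le4h\text{ for all distinct }p,q\in Q\}.$$
The part of it that is visible in $n$ letters is
$$\Lambda_n=\sup_{h>0}\min\{D(h),\,nh^2\}.$$
This quantity is nondecreasing in $n$ and at most $2n$.

## 3 The cipher

### 3.1 Ciphers with a public hint

Let $Z$, the *hint*, be obtained from $M$ by a fixed randomised map. For each value $z$ fix a distribution $q_z$ on $A^n$. Identify the keys with $1,\dots,2^k$. Alice sends
$$Y=(Z,W_1,\dots,W_{2^k}),\tag{2}$$
where $W_K=M$ and the other words are drawn independently from $q_Z$. Bob reads $W_K$.

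**Lemma 3.** *Let $\eta=\epsilon/16$. Suppose that for every $p\in P$:*

*i) $\alpha(M,Z)\le\eta$;*

*ii) there is an event $G$, determined by $(M,Z)$, with $\Pr(G^c)\le\eta$, such that the conditional law of $M$ given $Z=z$, restricted to $G$, is at most $Tq_z$.*

*If $2^k\ge T/\eta^2$, then the cipher (2) is $\epsilon$-entropically secure.*

*Proof.* Fix sets $E$ and $F$. Put $g=1_E(M)$ and $\bar g(z)=\mathbb E[g\mid Z=z]$. Then
$$\mathrm{Cov}(g,1_F(Y))=\mathrm{Cov}\big(g,\Pr\{Y\in F\mid Z\}\big)+\mathbb E\big[(g-\bar g(Z))1_F(Y)\big].$$
In absolute value, the first term is at most $\eta$, and so is the contribution of $G^c$ to the second.

Fix $z$. Let $u$ be the product of $1_E-\bar g(z)$ and the density, with respect to $q_z$, of the restricted law in ii). Then
$$\int u^2\,dq_z\le T,\qquad\Big|\int u\,dq_z\Big|\le\Pr\{G^c\mid Z=z\},$$
where the second bound holds because $g-\bar g(z)$ has conditional mean zero. Let $W'_1,\dots,W'_{2^k}$ be independent with law $q_z$. Averaging over the key shows that the contribution of $G$, given $Z=z$, equals
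$$\mathbb E\Big[1_F(z,W')\,2^{-k}\sum_ju(W'_j)\Big].$$
By the variance bound for an average of independent terms, its absolute value is at most $\Pr\{G^c\mid Z=z\}+\sqrt{T/2^k}$. Hence $\alpha(M,Y)\le4\eta$, and Lemma 1 applies. ∎

### 3.2 A net and an estimator

For the rest of this section $P$ is $B$-regular, and constants $C$ depend only on $B$. Put
$$\Lambda=\Lambda_n+1,\qquad\delta=\sqrt{\Lambda/n}.$$
For $h\ge\delta$ we have $nh^2>\Lambda_n$, and hence $D(h)\le\Lambda$. Taking a maximal subset with mutual distances above $h$, we can cover any ball of radius $2h$ in $P$ by at most $e^\Lambda$ balls of radius $h$ centred in $P$.

Let $\mathcal N\subset P$ be a maximal set with mutual distances above $2\delta$. A ball of radius $\delta$ contains at most one of its points. Iterating the covering gives
$$\#\{q\in\mathcal N:H(q,p)\le2^j\delta\}\le e^{j\Lambda}\qquad(p\in P,\ j\ge0).\tag{3}$$
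In particular $\ln|\mathcal N|\le C\Lambda\log(n+1)$. For each $p\in P$ fix $p^\circ\in\mathcal N$ within distance $2\delta$ of $p$. Then
$$n\,\chi^2(p\|p^\circ)\le4B\Lambda.\tag{4}$$

**Lemma 4.** *Let $1\le m\le n$ and $\gamma=m/n$. Let $\hat p$ maximise the likelihood of $m$ letters over $\mathcal N$. If an integer $J\ge1$ satisfies $\gamma4^J\ge8(J+1)+16B$, then under $p$*
$$\Pr\{H(\hat p,p^\circ)>2^J\delta\}\le e^{-\gamma4^J/8}.$$

*Proof.* Suppose first that the letters come from $p^\circ$. By Markov's inequality for the square root of the likelihood ratio, a given $q$ has likelihood at least that of $p^\circ$ with probability at most $e^{-mH(q,p^\circ)^2/2}$. The hypothesis on $J$ also holds for every $j\ge J$. So, by (3), the probability in question is at most
$$\sum_{j\ge J}e^{\Lambda(j+1-\gamma4^j/2)}\le\sum_{j\ge J}e^{-\Lambda(j+1+4B+\gamma4^j/4)}\le e^{-4B\Lambda-\gamma4^J/4}.$$
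Now pass from $p^\circ$ to $p$ by (1) and (4). ∎

### 3.3 Constructing the cipher

Put $\eta=\epsilon/16$ and $m=\lfloor\eta^2n\rfloor$.

i) Alice chooses a uniformly random set $I$ of $m$ positions. The hint is $Z=(I,X_I)$, so these letters are sent in the clear.

ii) If $m\ge1$, she computes the estimate $\hat p$ of Lemma 4 from $X_I$. She takes the least $J$ that satisfies the hypothesis of that lemma and $\gamma4^J\ge8\ln(2/\eta)$. If $m=0$, then $\delta\ge\eta$. In this case she takes any fixed $\hat p\in\mathcal N$ and the least $J$ with $2^J\eta\ge\sqrt2$.

iii) A word with law $q_Z$ is generated as follows. Keep the letters $X_I$. Choose $q$ uniformly among the points of $\mathcal N$ within distance $2^J\delta$ of $\hat p$. Draw the other $n-m$ letters independently from $q$.

iv) Alice sends (2).

**Theorem 2.** *For a $B$-regular family, this cipher is $\epsilon$-entropically secure with a key of at most $C(\Lambda_n+1)L$ bits.*

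*Proof.* We check the conditions of Lemma 3.

Write a function $g(M)$ in its orthogonal Hoeffding decomposition $g=\sum_Ug_U$, where $U$ ranges over sets of positions. Then $\mathbb E[g\mid Z]=\sum_{U\subset I}g_U$. A nonempty $U$ lies in $I$ with probability at most $m/n\le\eta^2$. So $M$ and $Z$ have maximal correlation at most $\eta$, which gives condition i).

Given $Z$, the word $V$ of unpublished letters has law $p^{n-m}$. Let $G$ be the event that
$$H(\hat p,p^\circ)\le2^J\delta\qquad\text{and}\qquad p^{n-m}(V)\le\frac2\eta\,e^{4B\Lambda}\,(p^\circ)^{n-m}(V).$$
The first inequality fails with probability at most $\eta/2$ by the choice of $J$. So does the second, by (4) and Markov's inequality.

On $G$, the point $p^\circ$ is one of the at most $e^{J\Lambda}$ components of $q_Z$. Hence condition ii) holds with $T=(2/\eta)e^{(J+4B)\Lambda}$. Finally, $\gamma\ge\eta^2/2$ when $m\ge1$, so $J\le CL$ in both cases. Thus $\lceil\log(T/\eta^2)\rceil\le C\Lambda L$. ∎

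## 4 The lower bound

The idea is as follows. Alice can build a message of $n$ letters from $n-b$ genuine letters and about $b$ fake ones. A secure cipher cannot reveal that she has done so. The ciphertext therefore says little more about the source than $n-b$ letters do. On the other hand, it says at most about $k$ bits less than the whole message does. So the last $b$ letters carry only about $k$ bits of information on the source, which means that their law has already been learned.

The theorem does not assume regularity. It needs only one distribution $p_0$ from which to draw fake letters.

**Theorem 3.** *Let $P$ be any family, let $p_1,\dots,p_N\in P$, and let $S$ be a random index. Suppose that:*

*i) some distribution $p_0$, not necessarily in $P$, satisfies $\chi^2(p_0\|p_s)\le\beta$ for all $s$;*

*ii) every estimator based on $n$ letters from $p_S$ satisfies $\Pr\{H(\hat p,p_S)\le h\}\le1/100$.*

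*If $L\le\beta n$, then*
$$k_n(\epsilon)\ge\frac{h^2}4\sqrt{\frac{nL}\beta}-19 .$$

*Proof.* We may assume that every index has positive probability. By ii), $h^2<2$. Put
$$a=\sqrt{L/(2\beta n)}<1,\qquad b=\lfloor an/2\rfloor .$$
If $an<24$, the claimed bound is negative. So assume $an\ge24$, and fix an $\epsilon$-entropically secure cipher with a $k$-bit key.

For data $U$, let $w(s\mid U)$ be the posterior probability that $S=s$. We use an elementary inequality familiar from Barron's work [15]. If a probability vector $v$ is computed from $U$ and independent coins, then $\mathbb E[v(S)/w(S\mid U)]\le1$. Therefore
$$\Pr\{v(S)>20\,w(S\mid U)\}\le1/20.\tag{5}$$

For each $s$, let $\mu_s>0$ be a median of $w(s\mid M)$ under $p_s^n$. We show that, if the key is too short, then $w(S\mid M)>\mu_S$ with probability greater than $1/2$.

*Step 1. The ciphertext gives the true source a large posterior probability.* Apply (5) with $U=Y$ and
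$$v(s)=2^{-k}\sum_{K'\in\{0,1\}^k}w\big(s\mid M=\mathrm{Dec}(Y,K')\big).$$
Since $v(s)\ge2^{-k}w(s\mid M)$, we obtain
$$\Pr\{w(S\mid M)>20\cdot2^kw(S\mid Y)\}\le1/20.\tag{6}$$
Let $\phi(s,y)=w(s\mid Y=y)$, fixed as a probability vector for every $y$. Define
$$E_s=\{w(s\mid M)\ge\mu_s\},\qquad F_s=\{y:\ \phi(s,y)<\mu_s2^{-k}/20\}.$$
Given $S=s$, the event $E_s$ has probability at least $1/2$. Conditioning on it changes the law of the message by a density with second moment at most $2$. By Lemmas 1 and 2,
$$\Pr\{Y\in F_s\mid S=s\}\le2\Pr\{E_s,\,Y\in F_s\mid S=s\}+\sqrt{2\epsilon}.$$
The event on the right implies the event in (6). Averaging over $s$ gives
$$\Pr\{Y\in F_S\}\le0.1+\sqrt{2\epsilon}.\tag{7}$$

*Step 2. So does the ciphertext of a padded message.* Mark each of the $n$ positions independently with probability $a$. Fill the marked positions with independent letters from $p_0$. Fill the others, in order, with $X_1,X_2,\dots$. Encrypt the resulting word with a fresh key and fresh coins, and call the ciphertext $\tilde Y$.

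Given $S=s$, the padded word has law $((1-a)p_s+ap_0)^n$. Its density with respect to $p_s^n$ has second moment
$$\big(1+a^2\chi^2(p_0\|p_s)\big)^n\le e^{a^2\beta n}=\epsilon^{-1/2}.$$
By Lemma 2, the conditional laws of $\tilde Y$ and $Y$ are within distance $\epsilon^{1/4}$. With (7), this shows that
$$\phi(S,\tilde Y)\ge\mu_S2^{-k}/20\tag{8}$$
except with probability $0.1+\sqrt{2\epsilon}+\epsilon^{1/4}<0.22$.

*Step 3. The padded message uses only $n-b$ letters.* Write $X^t=X_1\dots X_t$. By the Chernoff bound, at least $b$ positions are marked except with probability $e^{-an/8}\le e^{-3}$. When this is so, $\tilde Y$ is computed from $X^{n-b}$ and independent coins.

Let $v=\phi(\cdot,\tilde Y)$ in that case, and let $v$ be the prior otherwise. By (5) with $U=X^{n-b}$,
$$w(S\mid X^{n-b})\ge\phi(S,\tilde Y)/20\tag{9}$$
except with probability $0.05+e^{-3}<0.1$.

*Step 4. The last $b$ letters are informative.* Let $q_t=\sum_sw(s\mid X^t)\,p_s$ and $H_t=H(q_t,p_S)$. Below, $t$ ranges from $n-b$ to $n-1$. By Bayes' rule,
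$$\Delta:=\ln\frac{w(S\mid M)}{w(S\mid X^{n-b})}=\sum_t\ln\frac{p_S(X_{t+1})}{q_t(X_{t+1})}.$$
Given $S$ and $X^t$, the mean of $\sqrt{q_t(X_{t+1})/p_S(X_{t+1})}$ is $1-H_t^2/2\le e^{-H_t^2/2}$. Successive conditioning gives
$$\mathbb E\exp\Big(\tfrac12\sum_tH_t^2-\tfrac12\Delta\Big)\le1 .$$
Thus $\Delta\ge\sum_tH_t^2-2\ln20$ except with probability $0.05$.

Each $q_t$ is an estimator, so $\Pr\{H_t\le h\}\le0.01$ by ii). By Markov's inequality, at least half of the $H_t$ exceed $h$ except with probability $0.02$. Hence
$$w(S\mid M)\ge20^{-2}e^{bh^2/2}\,w(S\mid X^{n-b})\tag{10}$$
except with probability $0.07$.

*Conclusion.* With probability at least $0.61$, inequalities (8), (9) and (10) all hold, and then
$$w(S\mid M)\ge20^{-4}\,2^{-k}e^{bh^2/2}\,\mu_S .$$
But $\Pr\{w(S\mid M)>\mu_S\}\le1/2$ by the definition of a median. Therefore $2^k\ge20^{-4}e^{bh^2/2}$. Using $bh^2/2\ge anh^2/4-1$, we get
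$$k\ge\frac{\log e}{4\sqrt2}\,h^2\sqrt{\frac{nL}\beta}-\log e-4\log20\ \ge\ \frac{h^2}4\sqrt{\frac{nL}\beta}-19 .\qquad∎$$

## 5 Key length, learning and compression

We first find a part of the family to which Theorem 3 applies.

**Lemma 5.** *Let $P$ be $B$-regular and $\Lambda_n\ge128B$. There are $1\le m\le n$, $h>0$, a finite set $Q\subset P$ and $p_0\in Q$ such that:*

*i) $mh^2\ge\Lambda_n/(128B)$;*

*ii) $\chi^2(p_0\|p)\le16Bh^2$ for all $p\in Q$;*

*iii) if $p_S$ is uniform on $Q$, every estimator based on $m$ letters satisfies $\Pr\{H(\hat p,p_S)\le h/2\}\le1/100$.*

*Proof.* Choose $h$ and $Q$ with mutual distances in $(h,4h]$, such that $\ln|Q|\ge\Lambda_n/2$ and $nh^2\ge\Lambda_n/2$. Take any $p_0\in Q$ and put $m=\lfloor\Lambda_n/(64Bh^2)\rfloor$. Since $h^2<2$, we have $1\le m\le n$, and i) holds. Regularity gives ii).

The events $E_p=\{H(\hat p,p)\le h/2\}$, $p\in Q$, are disjoint. By (1) and the Cauchy–Schwarz inequality,
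$$\frac1{|Q|}\sum_{p\in Q}p^m(E_p)\le\frac{e^{8Bmh^2}}{|Q|}\sum_{p\in Q}\sqrt{p_0^m(E_p)}\le\frac{e^{8Bmh^2}}{\sqrt{|Q|}}\le e^{-\Lambda_n/8}\le\frac1{100}.\qquad∎$$

**Theorem 4.** *For every $B\ge1$ there are $c,C>0$ such that, for every $B$-regular family of memoryless sources, every $n$ and every $\epsilon\le10^{-4}$,*
$$c\sqrt{\Lambda_n\min\{\Lambda_n,L\}}-C\ \le\ \kappa_n(\epsilon)\ \le\ C(\Lambda_n+1)L,\tag{11}$$
$$c\sqrt{R_n}-C\ \le\ \kappa_n(\epsilon)\ \le\ C(R_n+1)L,\tag{12}$$
$$c\sqrt{\rho_n/\log(n+1)}-C\ \le\ \kappa_n(\epsilon)\ \le\ C(\rho_n+1)L.\tag{13}$$

*Proof.* The upper bound in (11) follows from Theorem 2 and the monotonicity of $\Lambda_n$.

The lower bound is trivial if $\Lambda_n<128B$. Otherwise take $m,h,Q$ from Lemma 5. Put $\beta=16Bh^2$ and $L'=\min\{L,\Lambda_n/8\}$. Then $L'\le\beta m$ and $\epsilon\le e^{-L'}\le10^{-4}$. Apply Theorem 3 with length $m$, accuracy $h/2$ and leakage $e^{-L'}$:
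$$\kappa_n(\epsilon)\ge k_m(e^{-L'})\ge\frac1{64}\sqrt{\frac{mh^2L'}B}-19\ge\frac1{64B}\sqrt{\frac{\Lambda_nL'}{128}}-19 .$$
This proves (11). In particular $\kappa_n(\epsilon)\ge c\sqrt{\Lambda_n}-C$. So (12) and (13) follow from the classical estimates
$$c\Lambda_n-C\le R_n\le C(\Lambda_n+1),\qquad c\Lambda_n-C\le\rho_n\le C(\Lambda_n+1)\log(n+1),\tag{14}$$
which we now verify.

Lemma 4 with $m=n$, summed over $J$, gives $\mathbb EH(\hat p,p)^2\le C\delta^2$. So $nr_n\le C(\Lambda_n+1)$, and monotonicity gives the upper bound on $R_n$. By (4), the uniform mixture of the laws $q^n$, $q\in\mathcal N$, has redundancy at most $\ln|\mathcal N|+4B\Lambda$ nats. This gives the upper bound on $\rho_n$.

For the lower bounds we may assume $\Lambda_n\ge128B$. In the setting of Lemma 5, every estimator based on at most $m$ letters has $\mathbb EH(\hat p,p_S)^2\ge h^2/5$. Hence $R_n\ge mh^2/5$. With $q_t$ as in Step 4 above, we also have
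$$\rho_n\ge I(S;X^m)=\sum_{t<m}\mathbb E\,\mathrm{KL}(p_S\|q_t)\ge mh^2/5 .$$
Part i) of Lemma 5 completes the proof. ∎

**Corollary.** *Let $P$ be regular and fix $\epsilon\le10^{-4}$.*

*i) $\kappa_n(\epsilon)$ is bounded if and only if $r_n=O(1/n)$, and if and only if $\sup_hD(h)<\infty$.*

*ii) If one of $\kappa_n(\epsilon)$, $nr_n$ and $\rho_n$ is bounded by a polynomial in $\log n$, then so are the other two.*

*iii) If $\kappa_n(\epsilon)=o(\sqrt n)$, then $P$ is learnable.*

*iv) $\kappa_n(\epsilon)\le C\,(\kappa_n(10^{-4})+1)^2\ln(1/\epsilon)$, where $C$ depends only on $B$.*

All four statements follow directly from (11)–(13), since $\sup_n\Lambda_n=\sup_hD(h)$.

## 6 Sharpness of the results

In this section $c$ and $C$ are absolute constants.

### 6.1 Encryption without learning or compression

Let $A=\{0,1\}^N$, where $N$ is finite or countably infinite. Under $p_i$ the coordinates of a letter are independent. Coordinate $i$ equals $1$ with probability $3/4$, and all other coordinates are fair. Let $P$ consist of all the $p_i$.

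All likelihood ratios are at most $3$, so $P$ is $8$-regular. Any two members are at the same distance $h_0$, where $h_0^2=1-\sqrt3/2$. Hence $\Lambda_n=\min\{\ln N,nh_0^2\}$.

**Theorem 5.** *If $N\ge e^n$ and $L\le n$, this family has $\rho_n\ge cn-C$ and*
$$c\sqrt{nL}-C\le\kappa_n(\epsilon)\le C\sqrt{nL}.$$
*For $N=\infty$ it is not learnable.*

Thus the lower bound in (11) is sharp in both $\Lambda_n$ and $\epsilon$, and the threshold $\sqrt n$ in the Corollary is sharp.

*Proof.* The lower bounds follow from (11) and (14). For $N=\infty$, (14) gives $R_n\ge cn-C$ for all $n$, so $r_n\not\to0$. It remains to construct, for every $n$, a cipher with a key of $O(\sqrt{nL}+L)$ bits.

View the message as a collection of independent columns $C_j\in\{0,1\}^n$. Under $p_i$, column $i$ has the law $\nu_1$ of $n$ biased bits, and every other column has the uniform law $\nu_0$. Put $\eta=\epsilon/16$, $\zeta=\eta/2$ and $t=\sqrt{(n/2)\ln(2/\zeta)}$. Let $E$ be the set of columns whose number of ones is within $t$ of $3n/4$. By Hoeffding's inequality, $\nu_1(E)\ge1-\zeta$. Put
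$$\pi=\nu_0(E),\qquad\theta=\min\{1,\pi/\zeta^2\}.$$

The hint has one bit for each column. If $C_j\in E$, then $Z_j=1$. Otherwise $Z_j=1$ with probability $\theta$, independently for each $j$. Let $q_z$ be the conditional law of the message given $Z=z$ when all columns have law $\nu_0$. We check the conditions of Lemma 3 under $p_i$.

Consider $j\ne i$. If $\theta=1$, then $Z_j$ is constant. Otherwise the squared maximal correlation of $C_j$ and $Z_j$ is
$$\frac{\mathrm{Var}\,\mathbb E[Z_j\mid C_j]}{\mathrm{Var}\,Z_j}=\frac{(1-\theta)\pi}{\theta+(1-\theta)\pi}\le\zeta^2 .$$
Let $Z'$ be $Z$ with its $i$-th bit replaced by $1$. For a sequence of independent pairs, the maximal correlation is the supremum of the maximal correlations of the pairs [16]; the infinite case follows by approximation in $L^2$. Hence $\alpha(M,Z')\le\zeta$. Since $\Pr\{Z\ne Z'\}\le\zeta$, we get $\alpha(M,Z)\le\eta$.

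Take $G=\{C_i\in E\}$, on which $Z_i=1$. The conditional law of $M$ given $Z$ differs from $q_Z$ only in column $i$. For $x\in E$, the ratio of the two laws is
$$\frac{\nu_1(x)}{\nu_0(x)}\cdot\frac{\Pr_{\nu_0}\{Z_i=1\}}{\Pr_{\nu_1}\{Z_i=1\}}\le\frac{\nu_1(x)}{\nu_0(x)}\cdot\frac{4\pi}{\zeta^2}.$$
Now $\pi\min_E(\nu_1/\nu_0)\le\nu_1(E)\le1$, and $\nu_1/\nu_0$ varies on $E$ by a factor of at most $3^{2t}$. So we may take $T=4\cdot3^{2t}/\zeta^2$. Lemma 3 gives a key of $O(t+L)$ bits. ∎

In this example a universal code pays for the mean of the log-likelihood ratio $\log(\nu_1/\nu_0)$, which is of order $n$. The cipher pays only for its fluctuation, which is of order $\sqrt n$.

### 6.2 The upper bound is attained

Let a letter be a pair $(j,x)$, where $j$ is uniform on $\{1,\dots,d\}$ and the bit $x$ equals $1$ with probability $\theta_j$. Let $\theta$ range over $[1/4,3/4]^d$. This family is $8$-regular.

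**Theorem 6.** *For this family $\Lambda_n\le Cd$. If $n\ge4d/\epsilon$, then $k_n(\epsilon)\ge d\,(\tfrac12\log(1/\epsilon)-C)$.*

Thus, for small $\epsilon$, the upper bound in (11) is sharp up to a constant factor.

*Proof.* The Hellinger distance is within constant factors of $\|\theta-\theta'\|_2/\sqrt d$. A comparison of volumes gives $D(h)\le Cd$.

Put $g=\lfloor\epsilon^{-1/2}\rfloor$. Let $V$ be uniform on $\{1,\dots,g\}^d$, and let $\theta_j=1/4+V_j\sqrt{d/n}$. Changing one $V_j$ by $1$ changes the law of a letter by at most $16/(3n)$ in $\chi^2$-divergence. By Lemma 2, it changes the law of $Y$ by at most $15\sqrt\epsilon$.

For any distributions $\mu_1,\dots,\mu_g$ we have $\int\max_v\mu_v\le1+\sum_{v<g}SD(\mu_v,\mu_{v+1})$. So, given $Y$ and the other coordinates of $V$, one can guess $V_j$ with probability at most $1/g+15\sqrt\epsilon\le17\sqrt\epsilon$. Writing $\mathrm{Ent}$ for Shannon entropy, the chain rule gives
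$$\mathrm{Ent}(V\mid Y)\ge d\log\frac1{17\sqrt\epsilon}.$$

The number of letters equal to $(j,1)$ yields an estimate of $V_j$ with mean squared error at most $1$. After rounding, the error is an integer with bounded second moment, and so has bounded entropy. Hence $\mathrm{Ent}(V\mid M)\le Cd$. Finally, $Y$ and $K$ determine $M$, so $\mathrm{Ent}(V\mid Y)\le k+\mathrm{Ent}(V\mid M)$. ∎

### 6.3 Regularity cannot be omitted

Let $A=\mathbb F_2^\ell$, and let $P$ consist of the uniform distributions on the $2^\ell-1$ linear hyperplanes of $A$.

**Theorem 7.** *For all $\ell$ and $n$, this family has $\kappa_n(\epsilon)\le4\log(1/\epsilon)+18$. If $\ell\ge2n$, then $\Lambda_n=n$ and $\rho_n\ge n-1$.*

*Proof.* Any two members are at distance $1$, which gives the value of $\Lambda_n$. View $M$ as an $\ell\times n$ matrix. A matrix of rank $t$ has all its columns in at most a fraction $2^{-t}$ of the hyperplanes. For a uniformly random hyperplane $S$, therefore,
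$$\rho_n\ge I(S;M)\ge\mathbb E\,\mathrm{rank}(M)\ge n-\sum_{t=1}^n2^{t-\ell}\ge n-1 .$$

For the cipher, put $\eta=\epsilon/16$ and $j=\min\{n,\lceil2\log(1/\eta)\rceil\}$. Alice chooses a uniformly random $j$-dimensional subspace $U\subset\mathbb F_2^n$. The hint consists of $U$ and the coset $M+A\otimes U$, where $A\otimes U$ is the space of matrices whose rows lie in $U$. Let $q_Z$ be uniform on this coset.

If the source is uniform on the hyperplane $V$, then given $Z$ the message is uniform on a coset of $V\otimes U$. So condition ii) of Lemma 3 holds with $T=2^j$.

For condition i) we use the character calculation familiar from the short code graph [17]. Let $\psi$ be a nontrivial character of $V\otimes\mathbb F_2^n$. Then $\mathbb E[\psi(M)\mid Z]$ equals $\psi(M)$ if $\psi$ is trivial on $V\otimes U$, and is zero otherwise. The vectors $u$ for which $\psi$ is trivial on $V\otimes u$ form a proper subspace of $\mathbb F_2^n$. It contains $U$ with probability at most
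$$\frac{2^{n-j}-1}{2^n-1}\le\eta^2 .$$
By Parseval's identity, $M$ and $Z$ have maximal correlation at most $\eta$. Lemma 3 gives a key of $\lceil j+2\log(1/\eta)\rceil\le4\log(1/\epsilon)+18$ bits. ∎

Now replace each letter, with probability $1/2$, by a uniform element of $A$. The family becomes $8$-regular, with all distances equal to $h_0$. For $\ell\ge2n$, Theorem 4 then requires at least $c\sqrt n-C$ key bits. So adding noise to a source can raise the key length from a constant to at least order $\sqrt n$.

## 7 Conclusion

For regular families of memoryless sources and fixed leakage at most $10^{-4}$, the optimal key length is polynomially equivalent to the local entropy $\Lambda_n$ and to the normalised estimation risk $R_n$. Up to a factor $\log n$, it is also polynomially equivalent to the redundancy. This gives a converse to the construction of [5], with a quadratic loss that cannot be avoided.

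We have not treated sources with memory, and we have made no attempt to keep the ciphers efficient or the ciphertexts short. The example of Theorem 5 uses letters whose length is exponential in $n$. We do not know whether a regular family with letters of polynomial length can have linear redundancy and a key of length $O(\sqrt n)$.
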